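# A limit theorem for residuals of overparametrized neural networks with applications to change-point analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the cumulative sums (CUSUM) of residuals of a nonlinear autoregression that is fitted once to the whole sample. We show that the estimation error is asymptotically negligible for least squares over any bounded convex class whose entropy is smaller than the sample size by a logarithmic factor. This covers neural networks of unrestricted width, without identifiability, Donsker conditions or sample splitting. The same holds for subsample averages of an arbitrary bounded estimator. Convexity cannot be dropped: least squares over a compact set of networks with slightly more than $\sqrt n$ neurons can make the CUSUM test reject white noise with probability tending to one. As an application we obtain the null limit and the exact local power of neural network change-point tests for every bounded measurable autoregression function.

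**Keywords:** Residual partial sums, neural network, autoregressive process, local alternatives, algorithmic stability

**AMS Subject Classification 2020:** 60F17, 62G10, 62M10, 62M45

## 1 Introduction

A common check on the stability of a time series model is to fit it once and to inspect the partial sums of the residuals. For a regular parametric fit the estimation error accumulates linearly in time, so it disappears when the residuals are centered (cf. Ploberger and Krämer [12]). We ask how flexible the fit may be before this ceases to be true.

Our main example is the regression of $X_t$ on $\mathbb X_{t-1}=(X_{t-1},\dots,X_{t-p})$ by a network

$$\mathbf x\mapsto \nu_0+\sum_{j=1}^H\nu_j\,\psi(\langle\boldsymbol\alpha_j,\mathbf x\rangle+\beta_j),\qquad \psi(u)=(1+e^{-u})^{-1}.\tag{1.1}$$

Kirch and Tadjuidje Kamgaing [9] developed residual CUSUM tests for fixed $H$ and a compact parameter set. In [8] they used a uniform central limit theorem to obtain power one against local alternatives. That result rests on a condition on the fitted parameter which, as they point out, is hard to quantify for nontrivial networks. Moreover, the reason for using networks is universal approximation, and this requires $H\to\infty$.

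Nonparametric tests based on kernel estimators are due to Su and Xiao [15] and Mohr and Neumeyer [10], among others. The assumptions of [10] include more than $p$ derivatives of the regression function and of the design density. Bastian, Kutta and Langer [3] allow large networks in sequential monitoring, and avoid in-sample residuals by splitting the data. In semiparametric estimation, Chen, Syrgkanis and Austern [6] and Cao and Leung [5] replace uniform limit theorems by algorithmic stability. They need stability of order $o(n^{-1/2})$, which for bagged estimators they verify for subsamples of size $o(\sqrt n)$.

We show that for residual CUSUM statistics both the entropy of the model and the size of the subsamples may grow almost linearly in $n$.

For independent data there is a simple reason to expect this. The residuals of any fit that ignores the order of the data are exchangeable, which is the property behind permutation tests (cf. Antoch and Hušková [1]). For an autoregression this argument breaks down. Consecutive examples $(X_t,\mathbb X_{t-1})$ overlap, so the unordered examples typically determine their order, and we shall see that least squares can exploit this. We prove that a convex fit cannot.

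Section 2 contains the limit theorem and the counterexample. In Section 3 we derive level and local power of the tests. All proofs are given in Section 4.

## 2 Limit theorem for partial sums of residuals

In this section we observe examples $(Y_t,\mathbf X_t)\in\mathbb R\times\mathbb R^p$, $1\le t\le n$. Autoregression is the case $(Y_t,\mathbf X_t)=(X_t,\mathbb X_{t-1})$. No regression model has to be correct. For a sequence $(v_t)$ in a separable Hilbert space $(\mathbb H,|\cdot|)$ let

$$\mathcal C_k(v)=\sum_{t=1}^k v_t-\frac kn\sum_{t=1}^n v_t .$$

A function $u$ on $\mathbb R^p$ is identified with the sequence $u(\mathbf X_t)$. The constants $\lambda\in(0,1)$, $c_0$ and $M$ below are fixed. The kernels, classes and estimators may depend on $n$.

**C. 1.** The example $(Y_t,\mathbf X_t)$ is a function of $\xi_t$, the same for all $t$, where $\xi_0,\dots,\xi_n$ is a Markov chain on a Polish space. The transition kernel is $P_1$ up to time $k^*=\lfloor\lambda n\rfloor$ and $P_2$ afterwards. The kernels have invariant laws $\pi_1,\pi_2$, and $\xi_0\sim\pi_1$. Furthermore $\mathbb EY_t^2\le c_0$ and

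$$\int\|P_{a'}^k(x,\cdot)-\pi_{a'}\|_{TV}\,\pi_a(dx)\le c_0e^{-k/c_0},\qquad k\ge1,\quad 1\le a\le a'\le2 .$$

For $P_1=P_2$ and $\pi_1=\pi_2$ this is geometric $\beta$-mixing of a stationary chain. The chain may be hidden, so stochastic volatility, regime switching and a wrongly chosen lag order are allowed.

We measure the size of the change by any $\delta_n\in[0,1]$ such that, for all $m\ge1$, the laws of $m$ consecutive states of the two stationary chains have total variation distance at most $\delta_n\sqrt m$. The choice $\delta_n=1$ is always possible, and $\delta_n=0$ if there is no change.

Let $\varepsilon_n\ge n^{-1/2}$ be a sequence with

$$\rho_n:=\varepsilon_n^{1/4}(\log n)^3\to0 .$$

We consider two types of estimators $\hat f_n$, jointly measurable in the sample and the argument. Each comes with a nonrandom function $f_n^*$.

**C. 2.** (Convex least squares.) $\mathcal F_n$ is a convex, pointwise measurable class of functions bounded by $M$. Its covering numbers fulfill

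$$\log\mathcal N(\varepsilon_n,\mathcal F_n,L^2(Q))\le n\varepsilon_n^2\quad\text{for all finitely supported probability measures }Q.\tag{2.1}$$

Let $L(u)=\sum_{t=1}^n(Y_t-u(\mathbf X_t))^2+J_n(u)$ with a nonrandom convex penalty $J_n:\mathcal F_n\to[0,\infty)$, possibly zero. For every sample, $\hat f_n\in\mathcal F_n$ and $L(\hat f_n)\le\inf_{\mathcal F_n}L+\varepsilon_n$. The function $f_n^*\in\mathcal F_n$ fulfills $\mathbb EL(f_n^*)\le\inf_{\mathcal F_n}\mathbb EL+1$.

Up to logarithms, (2.1) is the usual condition for a uniform law of large numbers, namely entropy $o(n)$. It holds for bounded convex subsets of linear spaces of dimension $o(n/(\log n)^{25})$. We have not optimized the logarithms. Some such condition is needed, since an interpolating fit has no residuals.

**Example 2.1.** Let $\mathcal F_n$ consist of all networks (1.1), of any width and with arbitrary inner weights, that are bounded by $M$ and fulfill $\sum_j|\nu_j|\le V_n$. This class is convex because the width is free (cf. Bach [2]). The neurons form a VC-subgraph class. By van der Vaart and Wellner [16], Corollary 2.6.12, there is therefore $\kappa=\kappa(p)\in(0,2)$ with $\log\mathcal N(\varepsilon,\mathcal F_n,L^2(Q))\le C(V_n/\varepsilon)^{2-\kappa}$ for all $Q$. Hence (2.1) holds for large $n$, with $\varepsilon_n=n^{-\kappa/9}$, whenever $V_n\le\sqrt n$.

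**C. 3.** (Subsample averages.) Each example is kept independently with probability $\varepsilon_n$. The kept examples are passed in random order to an arbitrary, possibly randomized, algorithm that returns a function bounded by $M$. The estimator $\hat f_n$ is the conditional expectation of this function given the sample, and $f_n^*=\mathbb E\hat f_n$.

The algorithm may for instance be a deep network with clipped output, trained by stochastic gradient descent without any guarantee of convergence. The expected subsample size may be as large as $n/(\log n)^{13}$. Replacing the expectation by an average over $R$ subsamples changes the CUSUM by $O_P(n/\sqrt R)$.

We can now state the main result.

**Theorem 2.1.** *Assume C.1 and either C.2 or C.3. Let $w:\mathbb R^p\to\mathbb H$ be measurable with $|w|\le1$. Then $n^{-1}\sum_{t=1}^n(\hat f_n-f_n^*)^2(\mathbf X_t)=O_P(\varepsilon_n\log n)$ and*

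$$\max_{1\le k\le n}\big|\mathcal C_k\big((\hat f_n-f_n^*)\,w\big)\big|=O_P\big(\sqrt{\rho_n}\,(\sqrt n+n\delta_n)\big)=o_P(\sqrt n+n\delta_n).\tag{2.2}$$

If there is no change, the CUSUM of the in-sample residuals thus agrees up to $o_P(\sqrt n)$ with the CUSUM of the stationary sequence $Y_t-f_n^*(\mathbf X_t)$. This holds although $\hat f_n-f_n^*$ may tend to zero only at a logarithmic rate.

The next theorem shows what can happen without convexity.

**Theorem 2.2.** *There is a bounded, centered i.i.d. sequence $(X_t)$ with the following property. Let $p=2$ and let $m=m_n$ be integers with $m/\sqrt n\to\infty$ and $m/n\to0$. Then there are compact parameter sets $\Theta_n$ of networks (1.1) with $H=40m$, all bounded by $2$, such that every $\hat f_n$ that minimizes the sum of squares over $\Theta_n$ up to an error of $1$ fulfills*

$$\frac1n\sum_{t=1}^n\hat f_n^2(\mathbb X_{t-1})=O_P\Big(\frac mn\Big),\qquad \frac1{\sqrt n}\max_{1\le k\le n}|\mathcal C_k(\hat e)|\xrightarrow{P}\infty ,$$

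*where $\hat e_t=X_t-\hat f_n(\mathbb X_{t-1})$.*

This fit estimates the true regression function $0$ at a rate arbitrarily close to $n^{-1/4}$, and yet the test rejects with probability tending to one.

The entropy of the class is $O(m\log(m/\varepsilon))$. By Maurey's lemma, that of its convex hull is larger by at most a factor $O(\varepsilon^{-2})$. For $m\approx n^{3/4}$ both classes fulfill (2.1), so enlarging the model to its convex hull repairs the test. The hull still contains the offending functions. Theorem 2.1 is therefore a property of the minimizer and does not hold uniformly over the class.

## 3 Level and local power of change-point tests

We observe $X_{1-p},\dots,X_n$ with

$$X_t=f(\mathbb X_{t-1})+d_n\,h(\mathbb X_{t-1})1_{\{t>k^*\}}+e_t,\qquad k^*=\lfloor\lambda n\rfloor,$$

where the series is stationary up to the unknown time $k^*$. The testing problem is

$$H_0:d_n=0\qquad\text{vs.}\qquad H_1:d_n>0 .$$

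Fix a measurable mark $w:\mathbb R^p\to\mathbb H$ with $|w|\le1$. With $\hat e_t=X_t-\hat f_n(\mathbb X_{t-1})$ and $\hat\sigma_n^2=n^{-1}\sum_t\hat e_t^2$, let

$$T_n=\frac1{\hat\sigma_n\sqrt n}\max_{1\le k\le n}|\mathcal C_k(\hat e\,w)|,$$

and let $\hat k_n$ be a maximizer. For $w\equiv1$ this is the unweighted CUSUM statistic of [8], centered and studentized. We do not treat the weighted and extreme value statistics of [8]. We also consider the *neuron mark*

$$w(\mathbf x)=\big[(\boldsymbol\alpha,\beta)\mapsto\psi(\langle\boldsymbol\alpha,\mathbf x\rangle+\beta)\big]\in\mathbb H=L^2\big(N(0,I_{p+1})\big),\tag{3.1}$$

which is borrowed from consistent specification testing (cf. Stinchcombe and White [14]).

**A. 1.** The functions $f$ and $h$ are bounded and measurable, and $d_n\to0$.

**A. 2.** The errors $e_t$ are i.i.d., independent of the past and centered, with variance $\sigma^2<\infty$. They have a positive continuous density $\varphi$ with finite Fisher information.

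**A. 3.** The estimator fulfills C.2 or C.3, and $\mathbb E(f_n^*-f)^2(\mathbb X_0)\to0$.

No rate is required in A.3. Under C.3 it follows by Jensen's inequality from mean square consistency of the underlying algorithm. For networks it is verified in Corollary 3.1.

Put $\mu=\mathbb E\,h(\mathbb X_0)w(\mathbb X_0)$ and $\Lambda(s)=\min(s,\lambda)-s\lambda$. Let $B_w$ be a Brownian bridge in $\mathbb H$ with covariance operator $\mathbb E\,w(\mathbb X_0)\otimes w(\mathbb X_0)$. For $w\equiv1$ it is a standard Brownian bridge.

**Theorem 3.1.** *Assume A.1 – A.3. Then $\hat\sigma_n\xrightarrow{P}\sigma$ and, uniformly in $0\le s\le1$,*

$$\mathcal C_{\lfloor ns\rfloor}(\hat e\,w)=\mathcal C_{\lfloor ns\rfloor}(e\,w)-nd_n\Lambda(s)\mu+o_P(\sqrt n+nd_n).\tag{3.2}$$

*a) If $\sqrt n\,d_n\to d\in[0,\infty)$, which includes $H_0$, then*

$$T_n\xrightarrow{\mathcal D}\sup_{0\le s\le1}\Big|B_w(s)-\frac d\sigma\Lambda(s)\mu\Big| .$$

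*b) If $\sqrt n\,d_n\to\infty$ and $\mu\ne0$, then $T_n\xrightarrow{P}\infty$ and $\hat k_n/n\xrightarrow{P}\lambda$.*

*c) If $\sqrt n\,d_n\to0$, then the difference between power and size tends to zero for every sequence of tests.*

Over the whole range of local alternatives, the test thus behaves as if $f$ were known. The condition on the fitted parameter in [8] is replaced by the explicit condition in b).

**Corollary 3.1.** *Assume A.1 and A.2. Let $\hat f_n$ be the least squares network of Example 2.1 with $J_n=0$, $M>\sup|f|$, $V_n\to\infty$ and $V_n\le\sqrt n$. Then A.3 holds. For the mark (3.1) we have $\mu\neq0$ unless $h(\mathbb X_0)=0$ a.s. Hence the test detects changes in every direction $h$ at the optimal rate $n^{-1/2}$.*

## 4 Proofs

The idea is to exchange two stretches of the series. This hardly moves the fit, but it reverses the sign of the difference of their sums. Neighbouring differences of this kind are therefore almost orthogonal, and their second moments can be controlled by doubling the length. Such doubling goes back at least to Ibragimov [7], and the blocking is in the spirit of Yu [17].

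Throughout, $n$ is large and $C$ denotes constants that do not depend on $n$, nor on the lengths and positions below. We drop the index $n$ where possible and write $g=\hat f-f^*$.

**The block model.** Take an integer $\ell\asymp\log n$ with $c_0e^{-\ell/c_0}\le n^{-4}$. Choose times $0=\tau_0<\dots<\tau_N=n$, including $k^*$, such that the first interval of each regime has length in $[\ell,2\ell)$ and all others have length $\ell$. Thus $N\asymp n/\ell$. Let $a(i)\in\{1,2\}$ be the regime of $(\tau_{i-1},\tau_i]$, and let $a(0)=1$.

The chain can be generated by drawing the states $\xi_{\tau_i}$ first and then filling each interval with a bridge, that is, with a draw from the conditional law given both endpoints. Let $U_i=(U_i^1,U_i^2)$ be maximal couplings of $\pi_1$ and $\pi_2$ with a common law, and let $\zeta_i$ be uniform on $[0,1]$, all independent.

We replace $\xi_{\tau_i}$ by $U_i^{a(i)}$, generate the $i$th bridge from $\zeta_i$, and clip the responses to $[-n,n]$. The examples of the $i$th interval then form a *block*

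$$\mathcal B_i=\Phi_i(U_{i-1},U_i,\zeta_i),$$

where the measurable map $\Phi_i$ is the same for all intervals of a regime except the first.

If the replacements are made in the order $i=1,\dots,N$, each changes the law by at most $n^{-4}$ in total variation, by C.1. The new sample is thus within $n^{-3}$ of the clipped original sample. Clipping affects the original sample with probability at most $c_0/n$. It therefore suffices to prove Theorem 2.1 in the block model, and we work in that model until the theorem is proved. We keep the original $f^*$ and note three facts.

- We still have $\mathbb EY_t^2\le C$.
- Under C.2, $f^*$ minimizes $\mathbb EL$ up to an error $C$. Indeed, $\mathbb E[u^2(\mathbf X_t)-2Y_tu(\mathbf X_t)]$ has changed by at most $C/n$, uniformly in $|u|\le M$.
- Under C.3, $\sup_{\mathbf x}|f^*(\mathbf x)-\mathbb E\hat f(\mathbf x)|\le C/n$.

**Exchanging two pieces.** Call a block *inner* if it is neither the first nor the last of its regime. Fix $m\ge1$. If $\mathcal B_{r+1},\dots,\mathcal B_{r+m}$ are inner, we call $r$ a *position* and

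$$W_r=(U_r,\mathcal B_{r+1},\dots,\mathcal B_{r+m},U_{r+m})$$

a *piece*. For positions $r,s$ with $|r-s|\ge m+2$, the sample is a function of three independent objects: $W_r$, $W_s$, and the variables $U_i,\zeta_i$ that enter neither piece. A prime denotes the value of a function of this triple after $W_r$ and $W_s$ have been exchanged.

In the primed sample the two runs of $m$ blocks have changed places. The four *seams* $\mathcal B_r,\mathcal B_{r+m+1},\mathcal B_s,\mathcal B_{s+m+1}$ have been rebuilt as

$$\mathcal B_r'=\Phi_r(U_{r-1},U_s,\zeta_r),\qquad \mathcal B'_{r+m+1}=\Phi_{r+m+1}(U_{s+m},U_{r+m+1},\zeta_{r+m+1}),\tag{4.1}$$

and likewise with $r$ and $s$ interchanged. All other blocks are unchanged. Each new seam has the same law as the one it replaces.

If both pieces lie in the same regime, the exchange preserves the law of the triple. Otherwise it changes this law in total variation by at most

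$$C\big(\delta_n\sqrt{m\ell}+n^{-3}\big).\tag{4.2}$$

To see this, note that $P(U_i^1\ne U_i^2)\le\delta_n$. By the replacement argument above, the law of a piece in regime $a$ is then within $2\delta_n+n^{-3}$ of the law of a function of $m\ell+1$ consecutive states of the stationary $P_a$-chain. This function does not depend on $a$, and (4.2) follows from the definition of $\delta_n$.

The examples outside the seams are common to both samples. We put

$$D_{rs}=\sum_{(y,\mathbf x)\text{ outside the seams}}(\hat f-\hat f')^2(\mathbf x),\qquad \gamma^2=\ell^3\sqrt\varepsilon .$$

**Lemma 4.1.** *Assume C.2. Let $\widetilde{\mathcal B}_i$, $i\in I\subset\{1,\dots,N\}$, be blocks such that $\widetilde{\mathcal B}_i$ has the law of $\mathcal B_i$. Suppose that they can be split into three families, each consisting of independent blocks. Then, whatever their dependence on the sample,*

$$\mathbb E\sum_{i\in I}\sum_{(y,\mathbf x)\in\widetilde{\mathcal B}_i}g^2(\mathbf x)\le Cn\ell\varepsilon .$$

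**Proof.** For $u\in\mathcal F$ let $\phi_u(y,\mathbf x)$ be either $u^2(\mathbf x)-2yu(\mathbf x)$ or $(u-f^*)^2(\mathbf x)$. In both cases $|\phi_u|\le C(1+|y|)$ and $|\phi_u-\phi_v|\le C(1+|y|)|u-v|(\mathbf x)$. We first show

$$\mathbb E\sup_{u\in\mathcal F}\Big|\sum_{i\in I}\sum_{z\in\widetilde{\mathcal B}_i}\big(\phi_u(z)-\mathbb E\phi_u(z)\big)\Big|\le Cn\ell\varepsilon .\tag{4.3}$$

The examples split into at most $6\ell$ groups, each consisting of at most $n$ independent examples. We symmetrize the sum over one group with random signs and condition on its examples. Let $R^2=\sum(1+|y|)^2$, summed over the group. Take an $\varepsilon$-cover as in (2.1) for the empirical measure of its covariates, with centers clipped to $[-M,M]$.

Passing from $u$ to the nearest center costs at most $CR\sqrt n\,\varepsilon$ by the Cauchy–Schwarz inequality. The expected maximum over the centers is at most $CR(1+n\varepsilon^2)^{1/2}$ by the sub-Gaussian maximal inequality. Since $\mathbb ER\le C\sqrt n$ and $n\varepsilon^2\ge1$, this gives (4.3).

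Next, if $u$ minimizes $L$ over $\mathcal F$ up to an error $\eta$, then convexity yields for all $v\in\mathcal F$

$$\frac12\sum_{t=1}^n(u-v)^2(\mathbf X_t)\le L(u)+L(v)-2L\Big(\frac{u+v}2\Big)\le L(v)-L(u)+2\eta .\tag{4.4}$$

For nonrandom $u$ put $\bar L(u)=\mathbb EL(u)$ and $\|u\|^2=\sum_t\mathbb Eu^2(\mathbf X_t)$. The analogue of (4.4) for $\bar L$ gives $\frac12\|g\|^2\le\bar L(\hat f)-\bar L(f^*)+C$. We also have $L(\hat f)-L(f^*)\le\varepsilon$. So (4.3), for the sample itself and the first choice of $\phi_u$, shows $\mathbb E\|g\|^2\le Cn\ell\varepsilon$. The assertion now follows from (4.3) with the second choice of $\phi_u$. ■

In the next lemma, the comparison of two minimizers follows Bousquet and Elisseeff [4], and (4.5) is a version of the stability bound of Soloff, Barber and Willett [13].

**Lemma 4.2.** *Assume C.2 or C.3.*

*a) It holds $\mathbb E\sum_{t=1}^ng^2(\mathbf X_t)\le Cn\ell\varepsilon$.*

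*b) For every $m$ there are functions $\Gamma_{rs}\ge0$ of the triple such that*

$$D_{rs}\le\Gamma_{rs}+\Gamma_{rs}',\qquad\sum_{r,s}\mathbb E\Gamma_{rs}\le CN^2\gamma^2/\ell,$$

*where the sum is over all positions with $|r-s|\ge m+2$.*

**Proof.** *Case C.2.* Part a) is Lemma 4.1 for the sample itself. For b), we apply (4.4) to $L$ with $(u,v)=(\hat f,\hat f')$ and to $L'$ with $(u,v)=(\hat f',\hat f)$, and add the two inequalities. The penalties and the common examples cancel on the right, so that

$$D_{rs}\le4\varepsilon+2\sum\nolimits^*(|y|+M)\,|\hat f-\hat f'|(\mathbf x),$$

where $\sum^*$ runs over the examples of the four old and the four new seams. These eight blocks are only permuted by the exchange, and $|\hat f-\hat f'|\le|g|+|g'|$. Hence we can take

$$\Gamma_{rs}=2\varepsilon+2\sum\nolimits^*(|y|+M)\,|g(\mathbf x)| .$$

Fix the difference $s-r$ and one of the eight types of seams, and let $r$ vary. By (4.1), each of the resulting blocks shares an underlying variable with at most two others. They can thus be split into three families of independent blocks, and Lemma 4.1 applies. Summing over the differences gives

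$$\sum_{r,s}\mathbb E\sum\nolimits^*g^2(\mathbf x)\le CNn\ell\varepsilon\le CN^2\ell^2\varepsilon .$$

Moreover $\sum_{r,s}\mathbb E\sum^*(|y|+M)^2\le CN^2\ell$. By the Cauchy–Schwarz inequality $\sum_{r,s}\mathbb E\Gamma_{rs}\le CN^2\ell^{3/2}\sqrt\varepsilon$, which proves b).

*Case C.3.* For a set $I$ of times let $\hat f^{-I}$ be the subsample average computed without the examples in $I$. If $I_1,I_2,\dots$ are disjoint nonempty sets with at most $8\ell$ elements each, then for all $\mathbf x$

$$|\hat f-\hat f^{-I_j}|(\mathbf x)\le C\ell\varepsilon,\qquad\sum_j(\hat f-\hat f^{-I_j})^2(\mathbf x)\le C\ell\varepsilon .\tag{4.5}$$

To prove this, fix the sample and let $F$ be the output of the algorithm at $\mathbf x$. Let $E_j$ be the event that no example of $I_j$ is kept. These events are independent, their probabilities are $p_j\ge1-8\ell\varepsilon$, and $\hat f^{-I_j}(\mathbf x)=\mathbb E(F\mid E_j)$. This gives the first bound. The variables $(1_{E_j}-p_j)/\sqrt{p_j(1-p_j)}$ are orthonormal, and their inner products with $F$ equal $\sqrt{p_j/(1-p_j)}\,(\hat f^{-I_j}-\hat f)(\mathbf x)$. Bessel's inequality gives the second bound.

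For b), let $I$ be the set of times in the four seams. Then $\hat f^{-I}$ is not changed by the exchange, so we can take $\Gamma_{rs}=2\sum_t(\hat f-\hat f^{-I})^2(\mathbf X_t)$. For fixed $s-r$, each such set $I$ meets at most 12 others, so these sets split into 13 families of disjoint sets. By (4.5), $\sum_{r,s}\Gamma_{rs}\le CNn\ell\varepsilon$, which proves b).

For a), note that each variable $U_i$ or $\zeta_i$ enters at most two consecutive blocks. Deleting these blocks gives an estimator that does not depend on the variable. The Efron–Stein inequality and (4.5) yield $\operatorname{Var}\hat f(\mathbf x)\le C\ell\varepsilon$, hence $\sup_{\mathbf x}\mathbb Eg^2(\mathbf x)\le C\ell\varepsilon$.

Now let $I$ consist of the times in the block containing $t$ and in its neighbours. Then $\hat f^{-I}$ is independent of $\mathbf X_t$. Using the first bound in (4.5) twice, we get

$$\mathbb Eg^2(\mathbf X_t)\le C(\ell\varepsilon)^2+2\sup_{\mathbf x}\mathbb E(\hat f^{-I}-f^*)^2(\mathbf x)\le C\ell\varepsilon .$$

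■

Put

$$G_i=\sum_{(y,\mathbf x)\in\mathcal B_i}g(\mathbf x)w(\mathbf x),\qquad S_r^m=G_{r+1}+\dots+G_{r+m}.$$

Lemma 4.2 a) implies

$$\sum_i\mathbb E|G_i|^2\le Cn\ell^2\varepsilon\le CN\gamma^2.\tag{4.6}$$

The following lemma is the main step.

**Lemma 4.3.** *Fix a regime and renumber its inner blocks as $1,\dots,K$, so that $K\asymp N$. There is a random $\bar G\in\mathbb H$ with $|\bar G|\le2M\ell$ and $\mathbb E|\bar G|^2\le C\gamma^2$ such that, for all powers of two $m\le K/2$,*

$$\sum_{r=0}^{K-m}\mathbb E|S_r^m-m\bar G|^2\le CKm\gamma^2\ell^2 .\tag{4.7}$$

*Furthermore*

$$\mathbb E\max_{1\le k\le K}|S_0^k-k\bar G|\le C\sqrt n\,\rho_n .\tag{4.8}$$

**Proof.** Let $\bar S_m$ be the average of $S_0^m,\dots,S^m_{K-m}$ and

$$Q_m=\sum_{r,s=0}^{K-m}\mathbb E|S_r^m-S_s^m|^2=2(K-m+1)\sum_{r=0}^{K-m}\mathbb E|S_r^m-\bar S_m|^2 .\tag{4.9}$$

Let $2m\le K/2$. For $m\le r,s\le K-m$ put $A=S_{r-m}^m-S_{s-m}^m$ and $B=S_r^m-S_s^m$. Then

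$$Q_{2m}=\sum_{r,s}\mathbb E|A+B|^2\le2Q_m+2\sum_{r,s}\mathbb E\langle A,B\rangle .$$

Consider first the pairs with $|r-s|\le2m$. We use $2\langle A,B\rangle\le|A|^2+|B|^2$ and insert $\bar S_m$ in both differences. Each index has at most $4m+1$ partners, so by (4.9) these pairs contribute at most $C(m/K)Q_m$.

For $|r-s|>2m$ we exchange $W_r$ and $W_s$. This preserves the law, so $\mathbb E\langle A,B\rangle=\mathbb E\langle A',B'\rangle$. Consequently

$$2\,\mathbb E\langle A,B\rangle=\mathbb E\langle A,B+B'\rangle+\mathbb E\langle A'-A,B'\rangle .\tag{4.10}$$

The exchange interchanges the two windows of $B$. In the windows of $A$ it only alters the seams $\mathcal B_r$ and $\mathcal B_s$. Hence

$$|B+B'|\le\sqrt{2m\ell D_{rs}},\qquad|A'-A|\le\sqrt{2m\ell D_{rs}}+|G_r|+|G_s|+|G_r'|+|G_s'| .$$

Primed and unprimed variables have the same law. So Lemma 4.2 b) and (4.6) bound the sum of $\mathbb E|B+B'|^2+\mathbb E|A'-A|^2$ over these pairs by $CmK^2\gamma^2$. The Cauchy–Schwarz inequality in (4.10) now gives

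$$Q_{2m}\le2\Big(1+\frac{Cm}K\Big)Q_m+CK\gamma\sqrt{mQ_m}.$$

For $q_m=K^{-1}\sqrt{Q_m/m}$ this implies $q_{2m}\le(1+Cm/K)q_m+C\gamma$. We have $q_1\le C\gamma$ by (4.6). The product of the factors $1+Cm/K$ over the $O(\ell)$ powers of two below $K$ is bounded. Thus $q_m\le C\gamma\ell$, that is,

$$\sum_r\mathbb E|S_r^m-\bar S_m|^2\le CKm\gamma^2\ell^2\tag{4.11}$$

for all powers of two $m\le K/2$.

Let $m_*$ be the largest of these powers and $\bar G=\bar S_{m_*}/m_*$. This is a weighted average of the $G_i$ with weights at most $2/K$, which together with (4.6) gives both bounds on $\bar G$. Averaging $S_r^{2m}=S_r^m+S_{r+m}^m$ over $r$ and using (4.11), we find

$$\mathbb E\Big|\frac{\bar S_{2m}}{2m}-\frac{\bar S_m}m\Big|^2\le\frac{C\gamma^2\ell^2}m .$$

Summing a geometric series of $L^2$-norms gives $\mathbb E|\bar S_m-m\bar G|^2\le Cm\gamma^2\ell^2$. With (4.11) this proves (4.7).

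For (4.8), let $u$ be uniform on $\{0,\dots,m_*-1\}$ and independent of everything else. Consider the intervals $(r,r+m]$ where $m\le m_*$ is a power of two and $r\equiv u \pmod m$. The maximal such intervals inside $(0,k]$ partition $(0,k]$, and at most four of them have any given length. Therefore

$$\max_{k\le K}|S_0^k-k\bar G|\le4\sum_m\Big(\sum_{0\le r\le K-m,\ r\equiv u\ (\mathrm{mod}\ m)}|S_r^m-m\bar G|^2\Big)^{1/2}.$$

Each $r$ appears in the inner sum with probability $1/m$. By (4.7) the expectation of the right side is at most $C\sqrt K\gamma\ell^2\le C\sqrt n\,\rho_n$. ■

**Proof of Theorem 2.1.** The first assertion is Lemma 4.2 a). Let $\bar G_1,\bar G_2$ be the variables of Lemma 4.3 for the two regimes, and let $v_t=\bar G_a/\ell$ for $t$ in regime $a$. Incomplete blocks and blocks that are not inner contribute $O(\ell)$ to any partial sum. So by (4.8) the partial sums of $gw$ and of $v$ differ uniformly by $O_P(\sqrt n\rho_n)$. Moreover $\max_k|\mathcal C_k(v)|\le n|\bar G_1-\bar G_2|/\ell$. With $\eta=\delta_n+n^{-1/2}$ it therefore remains to show

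$$\bar G_1-\bar G_2=O_P(\ell\eta\sqrt{\rho_n}).\tag{4.12}$$

We use $\gamma\ell\le C\sqrt\ell\,\rho_n$. If $\ell\eta^2>\rho_n$, then (4.12) already follows from $\bar G_a=O_P(\gamma)$.

Otherwise let $m$ be the largest power of two with $m\ell\eta^2\le\rho_n$. Then $m\le\rho_nn/\ell=o(N)$. Choose $r$ uniformly among those positions of the first regime for which $r^+=r+m+1$ is also a position of that regime. Choose $s$ uniformly among the positions of the second regime. Both choices are independent of each other and of everything else. Put $\Delta=\sqrt{m\ell}\,\rho_n$. By (4.7) and Lemma 4.2 b), the four variables

$$S_r^m-m\bar G_1,\qquad S_{r^+}^m-m\bar G_1,\qquad S_s^m-m\bar G_2,\qquad\sqrt{m\ell\,\Gamma_{rs}}$$

are $O_P(\Delta)$.

Now exchange $W_r$ and $W_s$. By (4.2) this changes the law by at most $C\sqrt{\rho_n}\to0$, uniformly in $r$ and $s$. Hence $(S_r^m)'-(S^m_{r^+})'$ and $\sqrt{m\ell\,\Gamma'_{rs}}$ are $O_P(\Delta)$ as well, and so is $\sqrt{m\ell D_{rs}}$.

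The last quantity bounds both $|(S_r^m)'-S_s^m|$ and $|(S^m_{r^+})'-S^m_{r^+}|$. We conclude that $S_s^m-S_{r^+}^m=O_P(\Delta)$, and thus $\bar G_1-\bar G_2=O_P(\Delta/m)$. Since $m>\rho_n/(2\ell\eta^2)$, this is (4.12). ■

**Proof of Theorem 2.2.** *Construction.* Let $\mathcal S=\{x:1\le|x|\le5/4\}$ and $c(x)=x-\operatorname{sgn}(x)\sqrt{x^2-1}$. On $\mathcal S$ this function is Hölder continuous of order $1/2$, and

$$|c(x)|\le1,\qquad xc(x)\ge c^2(x),\qquad2xc(x)-c^2(x)=1 .\tag{4.13}$$

Let $X_1$ be centered, with a bounded density that vanishes outside $\mathcal S$, and with $\mathbb Ec(X_1)\ne0$. A centered mixture of two narrow uniform laws next to $1$ and $-5/4$ will do, since then $\mathbb Ec(X_1)$ is close to $1/3$.

Put $b=n^{-14}$ and $\chi(u)=\psi((u+b)/b^2)-\psi((u-b)/b^2)$. Then $0\le\chi\le1$, $\chi(0)\ge1-2e^{-1/b}$, and $\chi(u)\le e^{-1/b}$ for $|u|\ge2b$.

Let $\boldsymbol\alpha_j=(1,j)$ for $1\le j\le20$. For $x=(x_{-1},\dots,x_m)\in\mathcal S^{m+2}$ write $\mathbf z_i=(x_{i-1},x_{i-2})$, $1\le i\le m$. Call $x$ *admissible* if $|\langle\boldsymbol\alpha_j,\mathbf z_i-\mathbf z_{i'}\rangle|\ge\sqrt b$ for all $j$ and all $i\ne i'$. For admissible $x$ define

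$$f_x(\mathbf y)=\frac1{20}\sum_{i=1}^m\sum_{j=1}^{20}c(x_i)\,\chi(\langle\boldsymbol\alpha_j,\mathbf y-\mathbf z_i\rangle).$$

This is a network with $40m$ neurons, and $|f_x|\le2$ by admissibility. The set $\Theta_n$ of the corresponding parameters is the continuous image of a compact set.

*Geometry of the sample.* Consider all nontrivial linear combinations of at most six of $X_{-1},\dots,X_n$ with integer coefficients bounded by $10^4$. With probability $1-O(n^6\sqrt b)\to1$, all of them have modulus at least $\sqrt b$. We work on this event and fix an admissible $x$.

Say that $i$ *touches* $t$ in direction $j$ if $|\langle\boldsymbol\alpha_j,\mathbb X_{t-1}-\mathbf z_i\rangle|<2b$. On our event, $i$ touches at most one $t$ in each direction. In particular

$$\sum_t|f_x(\mathbb X_{t-1})|\le m+o(1),\tag{4.14}$$

which gives the first assertion.

Suppose that $i$ touches $t_1,t_2,t_3$ in distinct directions $j_1,j_2,j_3$. For $\omega=(j_2-j_3,\,j_3-j_1,\,j_1-j_2)$ we have $\sum_k\omega_k\boldsymbol\alpha_{j_k}=0$, hence $|\sum_k\omega_k\langle\boldsymbol\alpha_{j_k},\mathbb X_{t_k-1}\rangle|\le Cb$. If the $t_k$ were not all equal, the coefficient of $X_{\max t_k-1}$ would be the sum of one or two of the $\omega_k$. Such a sum is not zero, which contradicts our event.

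So there are two cases. Either $i$ touches in at most two directions, and we call it *loose*. Or it touches a single $t$ in at least three directions, and we call it *attached* to $t$. In the second case $|\mathbf z_i-\mathbb X_{t-1}|\le Cb$. By admissibility no other index then touches $t$, and $f_x(\mathbb X_{t-1})=\vartheta_ic(x_i)+O(b)$ for some $\vartheta_i\in[0,1]$.

Call $i$ *linked* if both $i$ and $i+1$ are attached, say to $t$ and $t'$. Then $X_{t-1}$ and $X_{t'-2}$ are both within $Cb$ of $x_{i-1}$. This forces $t'=t+1$, and hence $X_t=x_i+O(b)$.

*The least squares fit.* Least squares maximizes the total gain $\sum_t[2X_tf_x(\mathbb X_{t-1})-f_x^2(\mathbb X_{t-1})]$. Let $u$ be the number of loose indices.

- By (4.13), the time to which a linked $i$ is attached gains at most $1-(1-\vartheta_i)^2c^2(x_i)+O(b)$.
- At most $u+1$ indices are attached but not linked. Each of their times gains at most $X_t^2\le25/16$.
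- Over the remaining times $\sum|f_x(\mathbb X_{t-1})|\le u/10+o(1)$, so together they gain at most $u/4+o(1)$.

The total gain is thus at most

$$m+\frac9{16}-\frac{3u}{16}-\sum_{i\text{ linked}}(1-\vartheta_i)^2c^2(x_i)+o(1).$$

The choice $x_i=X_i$ is admissible and gains $m-o(1)$. For $\hat f_n$ we conclude that $u\le8$ and that the last sum is at most $2$.

All but 17 indices are therefore linked. Some run of at least $(m-17)/18$ consecutive linked indices is attached to an interval $I$ of times. By the Cauchy–Schwarz inequality and Kolmogorov's maximal inequality,

$$\sum_{t\in I}\hat f_n(\mathbb X_{t-1})=\sum_{t\in I}c(X_t)+O(\sqrt m)=|I|\,\mathbb Ec(X_1)+O_P(\sqrt n).$$

By (4.14), the increment of $\mathcal C_k(\hat f_n)$ over $I$ equals $|I|(\mathbb Ec(X_1)+O(m/n))+O_P(\sqrt n)$, which is of exact order $m$. Since $\max_k|\mathcal C_k(X)|=O_P(\sqrt n)$, the second assertion follows. ■

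**Proof of Theorem 3.1.** *Verification of C.1.* Let $\xi_t=(X_t,\mathbb X_{t-1})$, and let $R$ bound $|f|+d_n|h|$ for all $n$. The laws $P_a^{p+1}(x,\cdot)$ have densities bounded below by the positive function $\prod_{j=0}^p\inf_{|u|\le R}\varphi(y_j-u)$. By Doeblin's theorem, $\sup_x\|P_a^k(x,\cdot)-\pi_a\|_{TV}\le Ce^{-k/C}$.

For a bounded $\mathbb H$-valued function $v$ put $\tilde v_a=\sum_{k\ge0}P_a^k(v-\pi_av)$. Then $\sup|\tilde v_a|\le C\sup|v|$ and $v-\pi_av=\tilde v_a-P_a\tilde v_a$.

Since the Fisher information is finite, $P_1(x,\cdot)$ and $P_2(x,\cdot)$ have Hellinger distance at most $Cd_n$. The Cauchy–Schwarz inequality gives

$$|\pi_2v-\pi_1v|=|\pi_2(P_2-P_1)\tilde v_1|\le Cd_n\big(\pi_2(P_1+P_2)|\tilde v_1|^2\big)^{1/2}.\tag{4.15}$$

In particular $\|\pi_1-\pi_2\|_{TV}\le Cd_n$. It follows that $\pi_2P_1$ and the laws of all $\xi_t$ are within $Cd_n$ of $\pi_1$.

From a common starting point, the laws of $m$ steps of the two chains have Hellinger affinity at least $(1-Cd_n^2)^m$. Their total variation distance is thus at most $Cd_n\sqrt m$. This proves c), and it shows that C.1 holds with $\delta_n\le Cd_n$.

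*Nonrandom functions.* Let $v=v_n$ be nonrandom and uniformly bounded. Within regime $a$, the partial sums of $v(\xi_t)-\pi_av$ differ by $O(1)$ from a martingale with increments $\tilde v_a(\xi_t)-P_a\tilde v_a(\xi_{t-1})$. By Doob's inequality their maximum is $O_P(\sqrt n)$.

Suppose in addition that $\pi_1|v_n|^2\to0$. Then also $\pi_2|v_n|^2\to0$, and

$$\|\tilde v_a\|_{L^2(\pi_a)}\le\sum_{k\ge0}\min\big(2\|v_n\|_{L^2(\pi_a)},\,Ce^{-k/C}\big)\to0 .$$

So the maximum is $o_P(\sqrt n)$, and (4.15) gives $\pi_2v_n-\pi_1v_n=o(d_n)$. Hence $\max_k|\mathcal C_k(v_n)|=o_P(\sqrt n+nd_n)$.

*The expansion.* We write

$$\hat e_t=e_t+d_nh(\mathbb X_{t-1})1_{\{t>k^*\}}-(f_n^*-f)(\mathbb X_{t-1})-(\hat f_n-f_n^*)(\mathbb X_{t-1})$$

and multiply by $w(\mathbb X_{t-1})$. By the preceding step, the second term has CUSUM $-nd_n\Lambda(s)\mu+o_P(nd_n)$. The third has CUSUM $o_P(\sqrt n+nd_n)$ by the same step and A.3. The fourth has CUSUM $o_P(\sqrt n+nd_n)$ by Theorem 2.1. This proves (3.2). The last three terms have empirical mean square $o_P(1)$, so $\hat\sigma_n\xrightarrow{P}\sigma$.

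*The limits.* The variables $e_tw(\mathbb X_{t-1})$ are martingale differences. Let $\Pi$ be a finite-dimensional orthogonal projection of $\mathbb H$. The martingale functional central limit theorem applies to $e_t\Pi w(\mathbb X_{t-1})$. Indeed, the averaged conditional covariances converge by the step on nonrandom functions, and the Lindeberg condition holds because $|w|\le1$.

By Doob's inequality, the maximal partial sum of the remainder, divided by $\sqrt n$, has second moment at most $4\sigma^2(\mathbb E|w-\Pi w|^2(\mathbb X_0)+Cd_n)$. This is arbitrarily small for suitable $\Pi$ and large $n$. Hence $n^{-1/2}\mathcal C_{\lfloor ns\rfloor}(ew)$ converges weakly to $\sigma B_w(s)$.

Now a) follows from (3.2). In case b), (3.2) shows that $(nd_n)^{-1}|\mathcal C_{\lfloor ns\rfloor}(\hat ew)|\to\Lambda(s)|\mu|$ uniformly in probability. The limit has a positive maximum, attained only at $s=\lambda$. ■

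**Proof of Corollary 3.1.** C.2 holds by Example 2.1. Uniformly in $|u|\le M$,

$$n^{-1}\mathbb EL(u)=\sigma^2+\mathbb E(u-f)^2(\mathbb X_0)+O(d_n).$$

For A.3 it thus suffices to show $\inf_{u\in\mathcal F_n}\mathbb E(u-f)^2(\mathbb X_0)\to0$. The function $f$ is a mean square limit of continuous functions with compact support that are bounded by $\sup|f|<M$. By van Nuland [11], every continuous function vanishing at infinity is a uniform limit on $\mathbb R^p$ of networks (1.1). So $f$ is a mean square limit of networks bounded by $M$. Each of these belongs to $\mathcal F_n$ for large $n$, since $V_n\to\infty$.

Finally suppose that $\mu=0$ for the mark (3.1). By continuity, $\mathbb E\,h(\mathbb X_0)\psi(\langle\boldsymbol\alpha,\mathbb X_0\rangle+\beta)=0$ for all $(\boldsymbol\alpha,\beta)$. We multiply $(\boldsymbol\alpha,\beta)$ by a factor tending to infinity and use that $\mathbb X_0$ has a density. This shows that the finite signed measure $h\,dP^{\mathbb X_0}$ vanishes on all half-spaces. Its Fourier transform is then zero, so $h(\mathbb X_0)=0$ a.s. ■
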